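# Enforcing Every Constraint with a Small Lagrange Multiplier Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learning problem has a very large number $m$ of constraints, its Lagrange multipliers can be replaced by a small model of constraint features. Such models have been expected to enforce only averages of the constraints, and guarantees for nonlinear models assume that their non-concave training problem has already been solved. We prove that a single thresholded neuron on random features, trained by noisy stochastic gradient ascent, enforces *all* $m$ constraints in polynomially many steps. For convex problems with $d$ variables and linear constraints, $O(d\log m)$ parameters suffice for every accuracy. With fewer parameters, or with nonlinear constraints, the method fails gracefully: under standard regularity conditions, $k$ parameters give a maximum violation of $O(\log m/k)$. The parameter count is worst-case optimal up to the logarithm. A linear multiplier model needs $\Omega(m)$ parameters even when there are two variables.

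## 1 Introduction

Requirements on a learned model are commonly imposed by playing a game on the Lagrangian, with one multiplier for each constraint [2, 3]. This becomes unwieldy when there is a constraint for every intersection of protected groups [4], or for every query in a ranking task. Narasimhan et al. [1] proposed giving each constraint a feature vector, and learning a *multiplier model* that maps features to multipliers.

Their work leaves three connected questions.

The first is whether a nonlinear multiplier model can be trained. Their convergence argument needs the Lagrangian to be concave in the multiplier parameters. Constraint values take both signs, so this holds for all problems only if the model is affine.

The second is whether a nonlinear model *fails gracefully* when it is too small. They conjectured that it does, and asked for a precise statement.

The third is whether a model with far fewer than $m$ parameters can control the *largest* violation. They identified this as the ideal guarantee, but doubted that it was attainable in practice.

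We answer all three questions, in the sense of polynomial-time guarantees, for a model that differs from the linear one by an absolute value and a threshold. Its features need not carry any information about the constraints. An accurate dual solution has few nonzero entries, the model can hold any such sparse vector, and noise lets gradient ascent discover which entries should be nonzero. The difficulty is that every multiplier depends on every parameter, so the search must activate a new constraint without disturbing those already being enforced.

We make four contributions: (i) in Section 4, we show that linear multiplier models need $\Omega(m)$ parameters; (ii) in Section 5, we prove that noisy gradient ascent on a thresholded model satisfies every constraint, with a parameter count logarithmic in $m$; (iii) in Section 5.2, we show that this count is nearly optimal; (iv) in Section 6, we apply the result to linear, non-convex and per-query constraints.

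## 2 Related Work

Since [1], multiplier networks have been used in safe reinforcement learning [6] and in learning with pointwise constraints. The closest analysis is that of Boero et al. [5], who bound the *average* violation at a *global maximizer* of the parameterized dual, in terms of how well the model approximates an optimal multiplier. We bound the maximum violation at the iterates of a gradient method.

Sparse dual solutions are classical, and underlie working-set and coreset algorithms [7, 8], which keep an explicit list of constraints. We do not offer a faster solver than these. Our question is whether gradient training of a fixed model achieves the same compression. That low-dimensional vectors can encode sparse ones is known from compressed sensing [17, 18] and from work on superposition in neural networks [19, 20]. Our Lemma 1 is a standard estimate of the kind used by Candès and Tao [17].

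Existing training guarantees do not cover our setting. Tangent kernel analyses [9], including a recent one for Langevin dynamics [10], rely on a lower bound on a kernel which is singular when there are fewer parameters than outputs. General bounds for Langevin dynamics are exponential in the inverse temperature [11], as are global bounds for mean-field networks [12]. Birth-and-death methods [13] converge globally by explicitly adding and removing neurons.

We borrow two ideas from the sampling literature. One is to analyze a chain through *local stationarity* without proving that it mixes, following Balasubramanian et al. [14] and Liu et al. [15]. The other is to dominate the law of the iterates by a multiple of the stationary law, as in Harel et al. [16]. The new part is the proof that local stationarity forces sparsity, feasibility and complementary slackness (Lemmas 3–6).

## 3 Thresholded Multiplier Models

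Given $g:\Theta\to[0,1]$ and $h=(h_1,\dots,h_m):\Theta\to[-1,1]^m$, we wish to solve
$$\mathrm{OPT}=\inf_{\theta\in\Theta} g(\theta)\quad\text{s.t.}\quad h_i(\theta)\le0\ \text{ for all } i\in[m].$$
For $\lambda\in\mathbb R^m_+$, let the best response $\theta(\lambda)$ minimize $g(\theta)+\langle\lambda,h(\theta)\rangle$, and let $D(\lambda)$ be the minimum value. We abbreviate $h(\theta(\lambda))$ to $h(\lambda)$. The *rank* $r$ of the problem is the dimension of the span of $\{h(\theta):\theta\in\Theta\}$. For affine constraints in $d$ variables, $r\le d+1$.

Give the $i$th constraint a unit feature vector $u_i\in\mathbb R^k$. Our model has parameters $\gamma\in\mathbb R^k$, a fixed slope $A$ and a fixed threshold $b$:
$$\lambda_i(\gamma)=A\,\big(|z_i|-b\big)_+,\qquad z_i=\langle u_i,\gamma\rangle. \tag{1}$$
We call constraint $i$ *active* if $\lambda_i>0$.

**Definition 1. (Isometric features)** *The features are $n$-isometric if the Gram matrix of any $n$ or fewer of them has all of its eigenvalues in $[4/5,6/5]$.*

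This is the restricted isometry property [17]. There is an absolute constant $C_0$ such that random features in $\{\pm k^{-1/2}\}^k$, with $k=\lfloor C_0n\log m\rfloor$, are $n$-isometric with high probability [18]. Limited independence suffices [21], so the features can be generated by hashing and need not be stored.

## 4 Simple Example: The Failure of Linear Models

Fix a set $J\subset[m]$ of size $q<m$, and put $\epsilon=1/(32\sqrt{q+1})$. Let $\Theta$ be the non-negative part of the unit ball of $\mathbb R^{J\cup\{0\}}$, and take
$$g(\theta)=\tfrac12\|\theta\|^2,\qquad h_i(\theta)=2\epsilon-\theta_i\ \ (i\in J),\qquad h_i(\theta)=-\theta_0\ \ (i\notin J). \tag{2}$$
Say that $\lambda$ *solves* this problem if $\theta(\lambda)$ violates no constraint by more than $\epsilon$, and has objective at most $\mathrm{OPT}+1/8$.

The best response is the projection onto the unit ball of the vector with entries $\lambda_i$ for $i\in J$, and $\sum_{i\notin J}\lambda_i$. Since $\mathrm{OPT}+1/8<1/2$, this vector has norm below one whenever $\lambda$ solves the problem. In that case
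$$\lambda_i\ge\epsilon\ \ (i\in J),\qquad\|\lambda\|_2\le1,\qquad\|\lambda\|_1\le\sqrt{q+1}. \tag{3}$$

**Proposition 1.** *An affine multiplier model that can solve each of the $m$ two-variable problems with $q=1$ has at least $m/64-1$ parameters.*

*Proof.* Stack the $m$ solutions as the rows of a matrix. By (3), its trace is at least $m/(32\sqrt2)$ and its eigenvalues have modulus at most $\sqrt2$, so its rank is at least $m/64$. The outputs of an affine model with $k$ parameters span at most $k+1$ dimensions. □

In contrast, the next section shows that model (1) learns to solve these problems with $O(\log m)$ parameters.

## 5 Algorithm & Analysis

We need a stable best response and a strictly feasible point.

**Assumption 1.** *There are $L,R\ge1$ such that (a) $\|h(\lambda)-h(\lambda')\|_\infty\le L\|\lambda-\lambda'\|_1$ for all $\lambda,\lambda'\ge0$, and (b) some $\theta^\circ\in\Theta$ has $h_i(\theta^\circ)\le-1/R$ for every $i$.*

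Part (a) holds with $L=\max\{1,1/\mu\}$ if $\Theta$ is convex, $g$ is $\mu$-strongly convex, and the constraints are convex and $1$-Lipschitz in the same norm. Indeed, adding the optimality inequalities of two best responses gives $\mu\|\theta-\theta'\|^2\le\|\lambda-\lambda'\|_1\|\theta-\theta'\|$. Section 6 obtains the assumption by regularization in other cases, including non-convex ones.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\epsilon,\delta\in(0,1)$, and put*
$$s=\min\{r,\ 256LR/\epsilon\}.$$
*Take any $n$-isometric features with $10^6s\le n\le m$ and $n\log m\le k\le C_0n\log m$. Then Algorithm 1 runs for $\mathrm{poly}(m,L,R,1/\epsilon,1/\delta)$ steps, and with probability at least $1-\delta$ its output $\hat\theta$ satisfies*
$$\max_{i\in[m]}h_i(\hat\theta)\le\epsilon,\qquad g(\hat\theta)\le\mathrm{OPT}+2R\epsilon.$$

*Proof.* In Appendix A. □

Thus $k=O(s\log m)$ parameters suffice. We assume throughout that $m\ge10^6s$, since otherwise one multiplier per constraint already uses only $O(s)$ parameters. The two terms defining $s$ give two regimes:

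- **Enough capacity.** A model with $O(r\log m)$ parameters reaches *every* accuracy. Higher accuracy costs time, but no further parameters.
- **Graceful failure.** Whatever the rank, a model with $k$ parameters reaches a maximum violation of $O(LR\log m/k)$. As the model shrinks, the guarantee weakens uniformly, and no constraint is abandoned.

The same features work for all problems, including problems chosen after the features are known. The guarantee is for a single iterate, so no mixture over iterates is needed.

### 5.1 Algorithm

We use weight decay together with a soft bound on the norm:
$$V(\gamma)=\tfrac12\|\gamma\|^2+\beta\big(\|\gamma\|-2\sqrt k\big)_+^2.$$
For sufficiently large absolute integer constants $C_1$ and $C_2$, set
$$b^2=\frac{1000k}{n},\quad A=\Big\lceil\frac{mLR}{\epsilon\delta}\Big\rceil^{C_1},\quad\beta=\frac{64L\log A}{\epsilon^2},\quad\eta=A^{-C_2},\quad N=\frac{A^8}{\eta}.$$

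> **Algorithm 1.** Draw $\gamma$ from the standard Gaussian, conditioned on $\lambda(\gamma)=0$ and $\|\gamma\|\le2\sqrt k$. Repeat $N$ times:
> 1. Compute the best response $\theta=\theta(\lambda(\gamma))$.
> 2. Sample $i\in[m]$ uniformly, and obtain an unbiased estimate $\hat h\in[-1,1]$ of $h_i(\theta)$.
> 3. Set $\gamma\leftarrow\gamma+\eta\big(\beta m\hat h\,\nabla\lambda_i(\gamma)-\nabla V(\gamma)\big)+\sqrt{2\eta}\,\xi$, where $\xi$ is standard Gaussian.
>
> Return the best response from a uniformly random round.

This is the best-response algorithm of [1], with their constraint sampling, plus regularization and noise. Some exploration is necessary, because inactive constraints contribute no gradient.

The proof has three steps. First, near any likely $\gamma$, each multiplier can be moved while the others stay fixed. Second, the steep slope confines each active $z_i$ to a thin interval, so noise releases constraints that are not needed, and at most $s$ remain active. Third, the parameters then have enough room for every inactive $|z_i|$ to reach the threshold with inverse-polynomial probability. If constraint $i$ is violated when this happens, the gradient activates it.

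### 5.2 Optimality

The problems (2) satisfy Assumption 1 with $L=1$ and $R=2\sqrt{q+1}$. They have $r=q+1$ and $LR/\epsilon=64(q+1)$, so both terms defining $s$ are $\Theta(q)$. Since $2R\epsilon=1/8$, solving them is exactly the conclusion of Theorem 1.

**Theorem 2.** *Let a multiplier model be $B$-Lipschitz from the unit ball of $\mathbb R^k$ to $(\mathbb R^m_+,\|\cdot\|_\infty)$. If it can solve (2) for every $J$ of size $q$, then*
$$k\ge\frac{q\log\big(m/(2^{13}q)\big)}{\log(1+8B/\epsilon)}.$$
*In particular, $k=\Omega(s)$ when $B\le\mathrm{poly}(m)$ and $q\le\sqrt m$.*

*Proof.* In Appendix A. □

## 6 Applications

### 6.1 Linear Constraints

**Corollary 1.** *Let $\Theta$ be a compact convex subset of the unit ball of $\mathbb R^d$, let $g$ be continuous and convex, and let the $h_i$ be affine and $1$-Lipschitz. Suppose that the problem is feasible. For every $\alpha\in(0,1)$, a model with $O(d\log m)$ parameters finds an $\alpha$-feasible, $\alpha$-optimal point with probability $1-\delta$, in $\mathrm{poly}(m,1/\alpha,1/\delta)$ steps.*

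*Proof.* Apply Theorem 1 to the objective $(g+\alpha\|\theta\|^2/2)/2$ and the constraints $(h_i-\alpha/2)/2$. We may take $r\le d+1$, $L=2/\alpha$, $R=4/\alpha$ and $\epsilon=\alpha^2/64$. □

### 6.2 Non-convex Constraints on Intersectional Groups

Constraints on group error rates are non-convex, so as in [1] we allow stochastic classifiers.

**Corollary 2.** *Let $\Theta$ be finite with $|\Theta|\ge3$, and let $g$ and $h$ be arbitrary. Suppose that some distribution on $\Theta$ satisfies every constraint in expectation with margin $1/R$. With $O(R\epsilon^{-2}\log|\Theta|\log m)$ parameters and polynomially many steps, one finds with probability $1-\delta$ a distribution $p$ satisfying $\max_i\mathbb E_ph_i\le\epsilon$ and $\mathbb E_pg\le\mathrm{OPT}+5R\epsilon$. Here $\mathrm{OPT}$ is taken over distributions.*

*Proof.* Optimize over distributions, with objective $(\mathbb E_pg+\mu\,\mathrm{KL}(p\|\mathrm{uniform}))/2$ and $\mu=\epsilon/\log|\Theta|$. By Pinsker's inequality this is $(\mu/2)$-strongly convex in $\ell_1$, so Theorem 1 applies with $L=2/\mu$. □

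The best response is now a Gibbs distribution. Each step needs one sample from it, in place of the global minimization used in [1].

### 6.3 Per-query Constraints

Suppose that the constraints of Corollary 1 are drawn *i.i.d.*, one for each query. The constraints that a given $\theta$ violates by more than $\alpha$ form a halfspace in the space of coefficients. By the VC bound [22], once $m=\Theta((d\log(2/\rho)+\log(1/\delta))/\rho)$ is large enough, with probability $1-2\delta$ the output violates at most a $\rho$ fraction of unseen queries by more than $\alpha$. For constant $\delta$, the model has $O(d\log(2d/\rho))$ parameters, which is logarithmic in $1/\rho$.

## Broader Impact

Averaged constraints can hide harm to a small group, and our result shows that a compact multiplier model does not have to make this compromise.

The result has limits. The polynomial running time has a large degree, which we have not tried to reduce, and we report no experiments. The primal player needs a stable best response. The theorem also concerns one architecture with isometric features, so it does not certify arbitrary neural multipliers trained without noise.

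## A Proofs

### A.1 Preliminaries

The function $D$ is concave, and $h(\lambda)$ is a continuous choice of supergradient, so $\nabla D=h$. In particular, $h_i$ is non-increasing and $L$-Lipschitz in $\lambda_i$. We also have
$$D(0)\ge0,\qquad D(\lambda)\le\mathrm{OPT},\qquad D(\lambda)\le1-\|\lambda\|_1/R. \tag{4}$$

Put $\tau=\epsilon/2$, $K=30\beta k$ and $w=1/(2K)$. Note that $\beta\tau^2/L=16\log A$, that $b^2\ge1000\log m$, and that $b\sqrt s\le\sqrt k/30$.

Call a quantity *moderate* if it is at most $(mR\beta)^{O(1)}$, with an exponent depending only on $C_0$. For example, $k$, $K$ and $e^{b^2}$ are moderate. Since $\beta$ is only logarithmic in $A$, we can choose $C_1$ so that each of the finitely many moderate quantities below is at most $A^{1/4}$, and so that $A^{-1/4}\le\delta/10$.

Write $S$ for the active set. Define a good set, and a shell just inside each threshold:
$$\mathcal G=\{\|\gamma\|\le3\sqrt k,\ \|\lambda\|_1\le2R\},\qquad\Sigma_i=\{b-w<|z_i|<b\}.$$

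We use the following standard fact [23].

**Fact 1.** *Let a probability measure on a convex subset of an affine space have density proportional to $e^{-V}$, with $V$ $1$-strongly convex. Then $\mathrm{Var}(F)\le\mathbb E\|\nabla F\|^2$. Moreover, a $1$-Lipschitz function deviates from its mean by at least $y$ with probability at most $2e^{-y^2/2}$.*

**Lemma 1.** *Let $\|\gamma\|\le4\sqrt k$ and $I(\gamma)=\{j:|z_j|\ge b/4\}$. Then $|I(\gamma)|\le n-2$. For each $i$ there is a vector $v=v_i^0(\gamma)$ such that*
$$\|v\|^2\le\tfrac54,\qquad\langle u_i,v\rangle=1,\qquad\langle u_j,v\rangle=0\ \ (j\in I(\gamma)\setminus\{i\}),\qquad|\langle u_j,v\rangle|\le\tfrac14\ \ (j\ne i).$$

*Proof.* If $I(\gamma)$ contained $n-1$ indices, then $(n-1)b^2/16\le\frac65\cdot16k$, contradicting $b^2=1000k/n$.

Let $U$ have rows $u_j$ for $j\in I(\gamma)\cup\{i\}$, and take $v=U^\top(UU^\top)^{-1}e_i$. The first three properties follow directly. For any other $j$, the vector $Uu_j$ is an off-diagonal block of a Gram matrix of size at most $n$, so $\|Uu_j\|\le1/5$. Hence $|\langle u_j,v\rangle|\le\frac15\cdot\frac54$. □

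### A.2 Local Stationarity

Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^k$. Define
$$\pi=Z^{-1}\exp\Big(\beta\big(D(\lambda(\gamma))-D(0)\big)-\beta\big(\|\gamma\|-2\sqrt k\big)_+^2\Big)\,\mathcal N,$$
whose density is proportional to $e^{\beta D-V}$. By (4), $Z\le e^\beta$.

Let $\nu_t$ be the law of the diffusion $d\gamma_t=\nabla\log\pi(\gamma_t)\,dt+\sqrt2\,dB_t$, initialized as in Algorithm 1. Its drift is the sum of a Lipschitz function and a bounded one, so it is well defined. For a probability measure $\nu=F^2\pi$ with $F\ge0$, write $\mathcal E(\nu)=\int\|\nabla F\|^2d\pi$. The diffusion preserves $\pi$, and satisfies the entropy dissipation inequality [23]
$$4\int_0^T\mathcal E(\nu_t)\,dt\le\mathrm{KL}(\nu_0\|\pi).$$

Call $\nu$ *settled* if $\mathcal E(\nu)\le A^{-6}$ and $\nu(\mathcal G^c)\le2A^{-16}$.

**Lemma 2.** *Let $T=A^8$. Then $\nu_t$ is settled for all but a $1/A$ fraction of $t\in[0,T]$. Also, $\mathbb E\|\gamma_t\|^2\le10k$ for all $t$.*

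*Proof.* The event on which we condition at initialization has Gaussian probability at least $3/4-2me^{-b^2/2}\ge1/2$. On that event $\pi=\mathcal N/Z$, so $\nu_0\le2Z\pi$. By invariance, $\nu_t\le2Z\pi$ for all $t$.

By (4), the exponent in the definition of $\pi$ is at most $-\beta$ outside $\mathcal G$. There we therefore have $\nu_t\le2e^{-\beta}\mathcal N\le2A^{-16}\mathcal N$, which gives the tail and moment bounds.

Finally, $\mathrm{KL}(\nu_0\|\pi)\le\beta+\log2$, so $\int_0^T\mathcal E(\nu_t)\,dt\le\beta$. Apply Markov's inequality. □

For the next three subsections, fix a settled $\nu=F^2\pi$. Expectations are over $\gamma\sim\nu$ unless indicated otherwise.

### A.3 Moving One Multiplier at a Time

A *test function for $i$* is a measurable $\omega:\mathbb R_+^m\to[-1,1]$ that is $\beta$-Lipschitz in $\lambda_i$. It may be discontinuous in the other coordinates. Put
$$X_i(\omega)=\mathbb E\big[(\partial_i\omega+\beta h_i\omega)\,\mathbf 1\{\lambda_i>0\}\big].$$
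The next lemma lets us integrate by parts in each of the $m$ multipliers separately, although there are only $k$ parameters.

**Lemma 3.** *Every test function for $i$ satisfies*
$$\Big|X_i(\omega)+\frac{2K}{A}\mathbb E[\omega\mathbf 1_{\Sigma_i}]\Big|\le\frac KA\,\mathbb E\big[|\omega|\,(\mathbf 1_{\Sigma_i}+\mathbf 1\{\lambda_i>0\})\big]+A^{-3}. \tag{5}$$
*In particular,*
$$|X_i(\omega)|\le4K/A. \tag{6}$$

*Proof.* Extend $v_i^0$ by zero outside the ball of radius $4\sqrt k$. Convolve it with a smooth probability density $\kappa$, supported in the unit ball, with $\int\|\nabla\kappa\|\le3k$. A smoothed uniform density on the ball of radius $1/2$ will do. The resulting smooth, compactly supported field $v$ has these properties:

- If $j\ne i$ and $|z_j|\ge b/2$, then $\langle u_j,v\rangle=0$, since $j\in I(\gamma')$ for all $\gamma'$ within distance one.
- The function $\chi=\langle u_i,v\rangle$ takes values in $[0,1]$, and equals one on $\mathcal G$.
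- $\|v\|\le2$, and $|\operatorname{div}v-\langle\nabla V,v\rangle|\le6k+2(5+6\beta)\sqrt k\le K$.

By the first property, every $\lambda_j$ with $j\ne i$ is constant along the flow of $v$.

Let $\varphi(z)=\operatorname{sign}(z)\min\{1,(|z|-b+w)_+/w\}$, and put $\Psi=A^{-1}\omega(\lambda)\varphi(z_i)F^2\pi$, where $\pi$ denotes the density. This function is absolutely continuous along almost every flow line, with integrable derivative $\partial_v\Psi$. Changing variables under the flow gives $\int(\partial_v\Psi+\Psi\operatorname{div}v)\,d\gamma=0$.

We have $\partial_vz_i=\chi$ and $\partial_v\lambda_i=A\chi\operatorname{sign}(z_i)\mathbf 1\{\lambda_i>0\}$, so this identity reads
$$\mathbb E\Big[\chi(\partial_i\omega+\beta h_i\omega)\mathbf 1\{\lambda_i>0\}+\frac{\chi\omega}{Aw}\mathbf 1_{\Sigma_i}+\frac{\omega\varphi}{A}\big(\operatorname{div}v-\langle\nabla V,v\rangle\big)\Big]=-\frac2A\int\omega\varphi F\langle\nabla F,v\rangle\,d\pi.$$
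By Cauchy–Schwarz, the right side has magnitude at most $4A^{-4}$. Replacing $\chi$ by one changes the left side by at most $3\beta\,\nu(\mathcal G^c)$. These errors total at most $A^{-3}$. Since $1/w=2K$ and $|\varphi|\le\mathbf 1_{\Sigma_i}+\mathbf 1\{\lambda_i>0\}$ almost everywhere, (5) follows, and it implies (6). □

**Lemma 4. (Active constraints are tight)** *For every $i$,*
$$\nu(\lambda_i>0,\ |h_i|\ge\tau)\le6K/A,\qquad\nu(\Sigma_i\cap\{h_i\ge\tau\})\le1/A.$$

*Proof.* Let $\psi(y)=\min\{1,\exp(\beta\tau(y-\tau)/(4L))\}$. For $\sigma=\pm1$, take $\omega=\psi(\sigma h_i(\lambda))$, so that $|\partial_i\omega|\le\beta\tau\omega/4$. Then
$$\sigma(\partial_i\omega+\beta h_i\omega)\ge(\beta\sigma h_i-\beta\tau/4)\,\omega\ge2\omega-2\beta A^{-2}.$$
To check the last inequality, note that if $\sigma h_i\ge\tau/2$ then the coefficient of $\omega$ is at least $\beta\tau/4\ge2$. Otherwise $\omega\le e^{-\beta\tau^2/(8L)}=A^{-2}$.

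For $\sigma=1$, substituting into (5) gives
$$\mathbb E[\omega\mathbf 1\{\lambda_i>0\}]+\frac KA\mathbb E[\omega\mathbf 1_{\Sigma_i}]\le3\beta A^{-2}.$$
For $\sigma=-1$, (6) gives $\mathbb E[\omega\mathbf 1\{\lambda_i>0\}]\le5K/A$. Both claims follow, since $\omega=1$ when $\sigma h_i\ge\tau$, and $3\beta\le K$. □

### A.4 Sparsity

**Lemma 5. (Few constraints are active)** *The probability $\nu(\mathcal G\cap\{|S|>s\})$ is at most a moderate multiple of $A^{-1/2}$.*

*Proof.* We treat the two terms defining $s$ separately.

*The rank bound.* Let $P_S$ be the orthogonal projection onto the vectors that are supported on $S$ and orthogonal to every $h(\theta)$. Then $\operatorname{tr}P_S\ge(|S|-r)_+$.

Let $\omega_i$ be $(P_{S\cup\{i\}}\lambda)_i/(4R)$, clipped to $[-1,1]$. This is a test function for $i$, because $S\cup\{i\}$ does not depend on $\lambda_i$. On $\mathcal G$ the clipping has no effect, and
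$$\sum_{i\in S}(\partial_i\omega_i+\beta h_i\omega_i)=\frac{\operatorname{tr}P_S+\beta\langle h,P_S\lambda\rangle}{4R}=\frac{\operatorname{tr}P_S}{4R}.$$
Outside $\mathcal G$ the sum has magnitude at most $2m\beta$. Summing (6) over $i$ therefore gives $\nu(\mathcal G\cap\{|S|>r\})\le20mRK/A$.

*The rank-free bound.* Put $c=\tau/(64L)$. Let $h_i^0$ be the value of $h_i(\lambda)$ after setting $\lambda_i$ to zero, and take
$$\omega=\mathbf 1\{h_i^0\le2\tau\}\,(c-\lambda_i)_+\,e^{-2\beta\tau\lambda_i}.$$
If $h_i^0\le2\tau$ and $0<\lambda_i<c$, then $h_i\le2\tau$ by monotonicity, so
$$\partial_i\omega+\beta h_i\omega\le-e^{-2\beta\tau c}=-A^{-1/2}.$$
Elsewhere on $\{\lambda_i>0\}$, the left side vanishes almost surely. By (6), $\nu(0<\lambda_i<c,\ h_i^0\le2\tau)\le4KA^{-1/2}$.

If instead $h_i^0>2\tau$ and $0<\lambda_i<c$, then $h_i\ge2\tau-Lc\ge\tau$, and Lemma 4 applies. Hence, except with probability $10mKA^{-1/2}$, every active multiplier is at least $c$. On $\mathcal G$ this implies $|S|\le2R/c=256LR/\epsilon$. □

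### A.5 Exploration

It remains to show that *inactive* constraints are satisfied. Apart from a null set, the parameter space is partitioned into *fibers*, of the form
$$Q=\{\gamma':\ z_j(\gamma')=z_j(\gamma)\text{ for }j\in S,\ \ |z_j(\gamma')|<b\text{ for }j\notin S\}.$$
Each fiber is convex, and $\lambda$ is constant on it. The conditional law $\pi_Q$ therefore has density proportional to $e^{-V}$, and Fact 1 applies to it. Call $Q$ *sparse* if it meets $\mathcal G$ and has $|S|\le s$.

**Lemma 6. (Every threshold is visited)** *If $Q$ is sparse and $i\notin S$, then $\pi_Q(\Sigma_i)\ge we^{-b^2}/(2b)$.*

*Proof.* We first locate the mass of $\pi_Q$. Let $\gamma^*$ be the point of least norm in the closure of $Q$, which also minimizes $V$ there. Since $\|\gamma^*\|\le3\sqrt k$, fewer than $n$ indices have $|z_j(\gamma^*)|\ge b$.

The optimality conditions express $\gamma^*$ as a sum $\sum_ja_ju_j$ over these indices, with $a_jz_j(\gamma^*)\le0$ for $j\notin S$. For $j\in S$ we have $|z_j|\le b+2R/A\le2b$. Hence
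$$\|\gamma^*\|^2=\sum_ja_jz_j(\gamma^*)\le2b\sqrt s\,\|a\|\le2b\sqrt{5s/4}\,\|\gamma^*\|,$$
so $\|\gamma^*\|\le\sqrt k/10$.

The field $(\gamma-\gamma^*)e^{-V}$ has non-negative outward flux through the boundary of $Q$. Strong convexity and the divergence theorem thus give
$$\mathbb E_{\pi_Q}\|\gamma-\gamma^*\|^2\le\mathbb E_{\pi_Q}\langle\nabla V,\gamma-\gamma^*\rangle\le k.$$
So the mean $\bar\gamma$ of $\pi_Q$ has norm at most $1.1\sqrt k$. By Markov's inequality, $\|\gamma\|\le1.8\sqrt k$ with probability at least $0.65$.

Call $\gamma\in Q$ *typical* if $\|\gamma\|\le1.8\sqrt k$ and $|z_j|<b/2$ for all $j\notin I(\bar\gamma)$. By Fact 1, typical points have probability at least $0.65-2me^{-b^2/32}\ge1/2$.

Let $v=v_i^0(\bar\gamma)$. This direction is parallel to $Q$, since $S\subseteq I(\bar\gamma)\setminus\{i\}$. For a typical $\gamma$, consider the segment of points $\gamma+yv$ on which $|z_i|<b$. There $|y|<2b$. For $j\ne i$, the value $z_j$ is constant if $j\in I(\bar\gamma)$, and otherwise moves by less than $b/2$. The segment is therefore the whole intersection of its line with $Q$. It also lies in the ball of radius $2\sqrt k$, where $V=\|\gamma\|^2/2$.

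Conditioned on this line, $z_i$ has density proportional to $\exp(-\|v\|^2z^2/2+\zeta z)$ on $(-b,b)$, for some $\zeta\in\mathbb R$. So $|z_i|$ has density proportional to
$$e^{-\|v\|^2z^2/2}\cosh(\zeta z),\qquad0<z<b.$$
The first factor lies in $[e^{-b^2},1]$, and the second is non-decreasing. Hence $|z_i|>b-w$ with conditional probability at least $we^{-b^2}/b$. Lines containing a typical point carry at least half of the mass, which proves the claim. □

The last step is the reason for the absolute value in (1). The active constraints may push $z_i$ strongly in either direction, but both directions lead to a threshold.

**Lemma 7.** *With $\nu$-probability at least $1-A^{-1/4}$,*
$$\|\lambda\|_1\le2R,\qquad\max_ih_i(\lambda)\le\tau,\qquad\langle\lambda,h(\lambda)\rangle\ge-2R\tau. \tag{7}$$

*Proof.* Let $\tilde\nu$ give fibers the same distribution as $\nu$ does, but with conditional laws $\pi_Q$. Then $\tilde\nu=\tilde F^2\pi$, where $\tilde F^2=\mathbb E_{\pi_Q}F^2$ on $Q$. By Fact 1,
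$$\mathbb E_{\pi_Q}(F-\tilde F)^2\le2\operatorname{Var}_{\pi_Q}F\le2\,\mathbb E_{\pi_Q}\|\nabla F\|^2.$$
Averaging over fibers and applying Cauchy–Schwarz gives $\mathrm{TV}(\nu,\tilde\nu)\le\sqrt{2\mathcal E(\nu)}\le2A^{-3}$.

Let $E_i$ be the union of the sparse fibers on which $\lambda_i=0$ and $h_i\ge\tau$. By Lemmas 6 and 4,
$$\nu(E_i)=\tilde\nu(E_i)\le\frac{2be^{b^2}}{w}\,\tilde\nu(\Sigma_i\cap\{h_i\ge\tau\})\le\frac{4be^{b^2}}{wA}.$$

Now exclude $\mathcal G^c$, the event in Lemma 5, the events $E_i$, and the events $\{\lambda_i>0,\ |h_i|\ge\tau\}$. Their total probability is a moderate multiple of $A^{-1/2}$. On what remains, every constraint has $h_i<\tau$, and every active constraint has $h_i>-\tau$. This gives (7). □

### A.6 Proof of Theorem 1

We transfer Lemma 7 to the algorithm by standard comparisons [24, 11, 25], taking care over the discontinuous drift $f=\nabla\log\pi$. Below, $A^{O(1)}$ has an exponent independent of $C_2$, and $\underline t=\eta\lfloor t/\eta\rfloor$. By Lemma 2,
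$$\mathbb E\|f(\gamma_t)\|^2\le A^{O(1)},\qquad\mathbb E\|\gamma_t-\gamma_{\underline t}\|^2\le A^{O(1)}\eta. \tag{8}$$

*Rounding the time.* Let $t$ be uniform on $[0,T]$. By Lemmas 2 and 7, (7) holds at $\gamma_t$ except with probability $2A^{-1/4}$. By (8), $\|\lambda(\gamma_t)-\lambda(\gamma_{\underline t})\|_1\le\epsilon/(3L)$ except with probability $A^{O(1)}\eta$.

When both hold, Assumption 1 shows that $\lambda=\lambda(\gamma_{\underline t})$ satisfies $\max_ih_i(\lambda)\le\epsilon$, and
$$\langle\lambda,h(\lambda)\rangle\ge-R\epsilon-(1+2RL)\frac{\epsilon}{3L}\ge-2R\epsilon.$$
By (4), $g(\theta(\lambda))=D(\lambda)-\langle\lambda,h(\lambda)\rangle\le\mathrm{OPT}+2R\epsilon$. It now suffices to show that the algorithm's trajectory is close in total variation to $(\gamma_0,\gamma_\eta,\dots,\gamma_T)$.

*Discretization.* By Girsanov's theorem, the KL divergence of the diffusion from its interpolated Euler scheme, with exact gradients, is at most
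$$\frac14\int_0^T\mathbb E\|f(\gamma_t)-f(\gamma_{\underline t})\|^2\,dt. \tag{9}$$
The term $\nabla V$ is globally $A^{O(1)}$-Lipschitz. The remaining term,
$$\beta A\sum_{j\in S}\operatorname{sign}(z_j)\,h_j(\lambda)\,u_j,$$
is bounded by $A^{O(1)}$, and is $A^{O(1)}$-Lipschitz on each region where the signed active set is constant.

Put $x=\eta^{1/3}$. The signed active sets at $t$ and $\underline t$ can differ only if $\|\gamma_t-\gamma_{\underline t}\|>x$, or if $\big||z_j(\gamma_t)|-b\big|\le x$ for some $j$. By (8), the first event has probability at most $A^{O(1)}x$.

For the second, let $\phi''(z)=\mathbf 1\{||z|-b|\le x\}$ with $\phi(0)=\phi'(0)=0$, so that $|\phi'|\le2x$. The Itô–Tanaka formula gives
$$\mathbb E\int_0^T\phi''(z_j(\gamma_t))\,dt\le2x\Big(\mathbb E\|\gamma_T-\gamma_0\|+\int_0^T\mathbb E\|f(\gamma_t)\|\,dt\Big)\le A^{O(1)}x.$$
Summing over $j$, we conclude that (9) is at most $A^{O(1)}\eta^{1/3}$.

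*Stochastic gradients.* Given the current iterate, the error $e$ in the algorithm's drift has mean zero and norm at most $M=2\beta mA$. Let $e'$ be an independent copy. When $\eta M^2\le2$, the $\chi^2$ divergence of an algorithm step from an exact Euler step is
$$\mathbb E\exp\big(\eta\langle e,e'\rangle/2\big)-1\le\eta^2M^4/4.$$
By the chain rule, the KL divergence between the two trajectories is at most $T\eta M^4/4=A^{O(1)}\eta$.

For $C_2$ large enough, Pinsker's inequality bounds both total variation errors by $1/A$, and the probability $A^{O(1)}\eta$ from rounding the time is also at most $1/A$. The total failure probability is at most $2A^{-1/4}+3/A\le\delta$. □

### A.7 Proof of Theorem 2

We may assume that $m\ge2^{13}q$. Cover the unit ball with at most $(1+8B/\epsilon)^k$ balls of radius $\epsilon/(4B)$. For each $J$, choose parameters $\gamma_J$ that solve (2).

If $\gamma_J$ and $\gamma_{J'}$ lie in the same ball, then (3) and the Lipschitz bound give $\lambda_i(\gamma_J)\ge\epsilon/2$ for all $i\in J'$. Since $\|\lambda(\gamma_J)\|_2\le1$, at most $4/\epsilon^2\le2^{13}q$ coordinates are this large. Each ball therefore accounts for at most $\binom{2^{13}q}{q}$ sets, and
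$$(1+8B/\epsilon)^k\ \ge\ \binom mq\Big/\binom{2^{13}q}{q}\ \ge\ \Big(\frac{m}{2^{13}q}\Big)^q.$$
Taking logarithms gives the claim. □
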